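\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)},itemsep=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\newtheorem*{theoremD}{Theorem D}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
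\newcommand{\Aub}{\widetilde{\mathcal{A}}_s}
\newcommand{\Mat}{\widetilde{\mathcal{M}}_s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Short Proofs of the Bonnard--Mendico Theorems\\
on Singular Aubry--Mather Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnard and Mendico recently attached Aubry and Mather sets to the abnormal
arcs of a three-dimensional single-input system whose drift is a homogeneous
cubic. We give shorter proofs of their four main theorems, under the same
hypotheses. The central one concerns a continuous cost on a compact invariant
set of a \(C^1\) vector field. It gives a duality formula, covariance under
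time changes and, when critical subsolutions exist, one whose contact set is
exactly the Aubry set. We derive it from the fact that a \(C^1\) function and
its translate by the flow differ by a coboundary. No separation theorem,
subadditivity lemma or flow box is needed. For the cubic model, the Darboux
identity comes from differentiating a determinant column by column. The same
computation shows in addition that the multiplier of a regular periodic
abnormal component is determined by the radial growth over one period.

\vspace{0.5em}
\noindent\textbf{Keywords.}
Abnormal extremals; Aubry set; critical subsolutions; coboundaries; ergodic
optimization; Darboux polynomials.

\vspace{0.25em}
\noindent\textbf{MSC 2020.} 49L25, 37J51, 49K15, 34C05, 37C27.
\end{abstract}

% =================================================================
\section{Introduction}
% =================================================================

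Let \(H\) be a vector field on \(\R^3\) whose components are cubic forms, and
let \(b\) be a nonzero vector. This paper concerns the singular arcs of the
minimum time problem for
\begin{equation}\label{eq:system}
\dot v=H(v)+u\,b,\qquad |u|\le1 .
\end{equation}
Away from a degeneracy locus these arcs are integral curves of one rational
vector field, and the abnormal ones lie on an invariant cone
\cite{BK93,BC03}. Bonnard and Mendico \cite{BM} compare the invariant measures
of this field by their average cost. They obtain counterparts of the critical
value and of the Mather and Aubry sets of weak KAM theory
\cite{FS04,Bernard07}, close to those of ergodic optimization
\cite{Bochi,GLT09}.

Our purpose is to prove the main results of \cite{BM} with fewer tools. The
chief difficulty in their structure theorem is to show that if some critical
subsolution \(\chi\) is strict at a point \(\Phi_tv\) of an orbit, then another
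is strict at \(v\). We observe that
\begin{equation}\label{eq:idea}
\chi-\int_0^t\varphi\circ\Phi_s\dd s
\end{equation}
is such a subsolution, where \(\varphi\) is a small bump at \(\Phi_tv\). The
same integral gives the duality formula and the behaviour under time changes.

\subsection*{Main results}

We write \(dF\) for the differential of \(F\), and \([F,G]=dG\,F-dF\,G\). Put
\(A=[b,H]\), \(C=[A,b]\), \(W=[A,H]\), and
\[
D=\det(b,A,C),\qquad D'=\det(b,A,W),\qquad D''=\det(b,A,H).
\]
These are forms of degrees \(3\), \(6\) and \(5\). The singular field and its
polynomial multiple are
\[
X_s=H+u_sb\quad(u_s=-D'/D),\qquad Z_s=D\,H-D'\,b .
\]
On the unit sphere \(\Sph^2\) their radial parts are \(\rho=\pair{X_s}{v}\) and
\(\kappa=\pair{Z_s}{v}\). Their tangential parts are
\(\widehat X_s=X_s-\rho v\), with time \(\tau\), and \(Y_s=Z_s-\kappa v\), with
time \(\sigma\). Let \(\Sigma_S=\Sph^2\cap\{D''=0\}\). Periodic orbits are
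always nonconstant. A \emph{regular periodic abnormal component} is a periodic
orbit of \(Y_s\) in \(\Sigma_S\) on which neither \(\nabla D''\) nor \(D\)
vanishes.

The following four theorems are due to Bonnard and Mendico and keep their
lettering. The numbered statements give the details.

\begin{theoremA}[Darboux structure, Theorems~\ref{thm:darboux} and~\ref{thm:multiplier}]
One has \(\cL_{Z_s}D''=\cK D''\), where \(\cK=\det(b,C,W)+D\dvg H\), and the
flow of \(Y_s\) preserves \(\Sigma_S\). Set \(k=\cK-5\kappa\). A periodic orbit
\(\Gamma\subset\Sigma_S\) on which \(\nabla D''\neq0\) has multiplier
\(\exp\int_\Gamma k\dd\sigma\). If this number is not \(1\), then \(\Gamma\) is
a hyperbolic limit cycle on which both hyperbolic and elliptic singular arcs
accumulate, and all systems near \((H,b)\) have such a cycle near \(\Gamma\).
\end{theoremA}

The terms in the next theorem are recalled in Definition~\ref{def:AM}.

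\begin{theoremB}[Aubry--Mather structure, Theorems~\ref{thm:duality}, \ref{thm:structure} and Proposition~\ref{prop:clock}]
Let \(K\) be a nonempty compact invariant set of a \(C^1\) field \(Y\), and let
\(\ell\in C(K)\). The critical value equals
\(\sup_{\chi\in C^1}\min_K(\ell-d\chi(Y))\). It is also the limit, as
\(T\to\infty\), of the least average of \(\ell\) over orbit segments of duration
\(T\). Suppose that critical subsolutions exist. Then the Aubry set is compact
and invariant, and is the contact set of one of them. The invariant probability
measures that it carries are exactly the Mather measures, so it contains the
Mather set. These objects are covariant under \(Y\mapsto\pm fY\), for \(f>0\) of
class \(C^1\).
\end{theoremB}

\begin{theoremC}[Selection and stability, Theorem~\ref{thm:selection} and Propositions~\ref{prop:transverse}, \ref{prop:cycle}]
If \(K\) consists of finitely many periodic orbits and equilibria, each has an
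explicit corrector, the critical value is the least of their mean costs, and the
orbits attaining it make up both the Aubry set and the Mather set. If
\(K\subset\Sigma_S\) is compact and \(Y_s\)-invariant, and \(k\) has negative
mean for all invariant probability measures on \(K\), then \(|D''|\) decays at a
uniform exponential rate while an orbit stays near \(K\). If critical
subsolutions exist, a heteroclinic cycle through minimizing equilibria, with
convergent normalized actions, has nonnegative total action. If this total is
zero, the cycle lies in the Aubry set; if also \(K\) is the cycle, the Mather
set consists of its equilibria.
\end{theoremC}

\begin{theoremD}[Radial motion, Proposition~\ref{prop:radial}]
On the cone over a regular periodic abnormal component \(\Gamma\), the function
\(\log|v|\) equals, up to a constant, \(\ov\rho_\Gamma\tau\) plus the corrector
of \(\rho\). Here \(\ov\rho_\Gamma\) is the critical value of
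\((\Gamma,\widehat X_s,\rho)\). Trajectories tend to the origin, are periodic,
or blow up in finite time according as \(\ov\rho_\Gamma\) is negative, zero or
positive. In the first two cases \(|u_s|\le1\) for all \(t\ge0\) if the initial
radius is below an explicit bound involving the oscillation of the corrector.
\end{theoremD}

The proofs use only textbook facts about differential equations and measures,
and no result of \cite{BM}. They relate to earlier arguments as follows.

For the Aubry set, \cite[Theorem~3.8]{BM} already moves strictness along an
orbit. It reduces to an embedded orbit segment, builds flow-box coordinates
around it, and balances two bumps under a transverse cutoff.
Formula~\eqref{eq:idea} replaces this whole construction and is our main
simplification. It is a linear substitute for the Lax--Oleinik semigroup, which
serves the same purpose for Tonelli Hamiltonians
\cite[Proposition~8]{Bernard07}. The final summation of countably many
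subsolutions is standard \cite{FS04,Bernard07}; for H\"older sub-actions with
smallest contact set on subshifts, see \cite{GLT09}.

The duality formula for flows was obtained from a minimax theorem by Tobasco,
Goluskin and Doering \cite{TGD18}. In \cite{BM} it is proved by Hahn--Banach
separation, and the Birkhoff limit separately with Fekete's lemma. We get both
from one chain of inequalities. The idea is not ours: it is the averaging
argument of Conze and Guivarc'h \cite{CG} for maps, presented in
\cite[Section~1]{Bochi}, to which we add a smoothing step.

In Theorem~A, Cramer's rule and the product rule replace the Lie calculus and
the Pl\"ucker relation of \cite{BM}. The multiplier is computed as in the planar
theorem of Giacomini and Grau \cite{GG05}. Persistence follows from the familiar
fact that a cofactor integrates to zero on any cycle off its invariant curve
(see for instance \cite{GG22}). This removes the tubular estimates of
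\cite[Proposition~2.8]{BM}. Theorems~C and~D are short consequences, and there
we condense the arguments of \cite{BM}. We do not reprove their count of ovals
or the persistence of components with multiplier \(1\), which are not part of
Theorems~A--D.

\subsection*{Organization}

Theorem~A is proved in Section~\ref{sec:cubic}. Theorem~B is proved in
Section~\ref{sec:AM}, which can be read on its own. Section~\ref{sec:abnormal}
deduces Theorems~C and~D. Section~\ref{sec:complement} adds an identity, not
needed for these proofs, which links Theorems~A and~D.

% =================================================================
\section{The singular flow of the cubic model}\label{sec:cubic}
% =================================================================

We use the classical vocabulary \cite{BK93,BC03}, with the conventions of
\cite{BM}. A \emph{singular arc} is a trajectory of \(X_s\) in \(\{D\neq0\}\),
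or its projection to the sphere. It is \emph{abnormal} where \(D''=0\) and
\emph{normal} elsewhere. A normal arc is \emph{hyperbolic} if \(DD''>0\) and
\emph{elliptic} if \(DD''<0\). Where \(D\ne0\) we have \(Y_s=D\widehat X_s\),
\(\kappa=D\rho\) and \(d\tau=D\dd\sigma\). In this section \(\Phi\) is the flow
of \(Y_s\).

\subsection{The Darboux identity}

\begin{theorem}\label{thm:darboux}
The identity \(\cL_{Z_s}D''=\cK D''\) holds on \(\R^3\). On \(\Sph^2\),
\begin{equation}\label{eq:cocycle}
D''\circ\Phi_\sigma=D''\,\exp\int_0^\sigma k\circ\Phi_s\dd s ,
\end{equation}
so the flow preserves \(\Sigma_S\) and the sign of \(D''\).
\end{theorem}

\begin{proof}
Put \(J=dH\), \(\Delta=\det(b,C,W)\) and \(\beta=\det(W,A,C)\). Cramer's rule
gives the polynomial identity \(D\,W=\beta\,b-\Delta\,A+D'\,C\). By definition,
\(Jb=A\), \(dA\,H=JA-W\) and \(dA\,b=-C\). The derivatives of \(b,A,H\) along
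\(Z_s\) are therefore
\begin{equation}\label{eq:columns}
\dot b=0=D\,Jb-D\,A,\qquad
\dot A=D\,JA+\Delta\,A-\beta\,b,\qquad
\dot H=D\,JH-D'\,A .
\end{equation}
Differentiate \(\det(b,A,H)\) column by column. The terms containing \(J\) add
up to \(D(\tr J)D''\), the term \(\Delta A\) gives \(\Delta D''\), and each
remaining term has two proportional columns. This proves the identity. Euler's
relation \(dD''(v)\,v=5D''\) turns it into \(\cL_{Y_s}D''=kD''\), which
integrates to \eqref{eq:cocycle}.
\end{proof}

\subsection{Periodic components: stability and persistence}

Recall that the \emph{multiplier} of a periodic orbit through \(x\), of minimal
period \(T\), is the derivative at \(x\) of the return map to a transversal.
Equivalently, it is the factor by which \(d\Phi_T(x)\) acts on
\(T_x\Sph^2/\R Y_s(x)\). By the implicit function theorem, the return map and
return time depend continuously on the field in the \(C^1\) topology.

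\begin{theorem}[Multiplier and robustness]\label{thm:multiplier}
Let \(\Gamma\subset\Sigma_S\) be a periodic orbit of \(Y_s\) on which
\(\nabla D''\neq0\), and let \(\lambda_\Gamma=\int_\Gamma k\dd\sigma\).
\begin{enumerate}
\item The multiplier of \(\Gamma\) is \(e^{\lambda_\Gamma}\), and
\(\lambda_{-\Gamma}=-\lambda_\Gamma\). If \(D\ne0\) on \(\Gamma\), the
multiplier for \(\widehat X_s\) is \(e^{\sgn(D|_\Gamma)\lambda_\Gamma}\).
\item If \(\lambda_\Gamma<0\) (resp.\ \(>0\)), then \(\Gamma\) is the
\(\omega\)-limit (resp.\ \(\alpha\)-limit) set of every point of a neighbourhood
\(V\). The orbits of these points contain both hyperbolic and elliptic arcs
accumulating on \(\Gamma\). If \(D\neq0\) on \(\Gamma\), one side of \(\Gamma\)
is hyperbolic and the other elliptic.
\item If \(\lambda_\Gamma\neq0\) and \((\wt H,\wt b)\) is close to \((H,b)\),
then \(\wt\Sigma_S\cap V\) is a single periodic orbit \(\wt\Gamma\). As
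\((\wt H,\wt b)\to(H,b)\), we have \(\wt\Gamma\to\Gamma\) in \(C^1\) and
\(\lambda_{\wt\Gamma}\to\lambda_\Gamma\). In particular the sign of
\(\lambda_\Gamma\) and the condition \(\nabla D''\neq0\) persist, and so does
\(D\neq0\) if it holds on \(\Gamma\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix \(x\in\Gamma\) and let \(\xi\) be the differential of \(D''|_{\Sph^2}\)
at \(x\). It is nonzero, because \(\nabla D''(x)\) is tangent to the sphere by
Euler's relation, and its kernel is \(\R Y_s(x)\). Differentiating
\eqref{eq:cocycle} at \(x\), with \(\sigma=T\), gives
\[
\xi\circ d\Phi_T(x)=e^{\lambda_\Gamma}\xi ,
\]
which identifies the multiplier. Since \(Y_s\) is even, the antipodal map sends
orbits to orbits, reversing time; since \(k\) is odd,
\(\lambda_{-\Gamma}=-\lambda_\Gamma\). Dividing \(Y_s\) by \(D\) keeps the
return map if \(D>0\) and inverts it if \(D<0\).

(ii) Reversing time if necessary, assume \(\lambda_\Gamma<0\). The return map is
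then a contraction of a short closed transversal \(I\), centred at \(x\), into
its interior. The points whose forward orbit crosses the interior of \(I\) form
an open set containing \(\Gamma\). Let \(V\) be a compact neighbourhood of
\(\Gamma\) in this set. For a point of \(V\) the successive crossings converge
to \(x\), so its \(\omega\)-limit set is \(\Gamma\).

The sign of \(D''\) is constant on orbits and changes across \(\Gamma\). Hence
the two sides have opposite types near every point of \(\Gamma\) where
\(D\neq0\). Such points exist: otherwise
\(|Y_s|^2=\pair{Z_s}{Y_s}=-D'\pair{b}{Y_s}\) on \(\Gamma\), and \(Y_s\) would
vanish where \(\pair{b}{v}\) attains its maximum on \(\Gamma\).

(iii) The properties defining \(I\) and \(V\) survive \(C^1\)-small changes of
the field. So the perturbed return map has a unique fixed point \(\wt x\in I\),
whose orbit \(\wt\Gamma\) attracts \(V\). The fixed point and its return time
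vary continuously, whence \(\wt\Gamma\to\Gamma\) in \(C^1\) and
\(\lambda_{\wt\Gamma}:=\int_{\wt\Gamma}\wt k\dd\sigma\to\lambda_\Gamma\neq0\).
Over one period, \eqref{eq:cocycle} reads
\[
\wt D''(\wt x)=e^{\lambda_{\wt\Gamma}}\,\wt D''(\wt x),
\]
which forces \(\wt\Gamma\subset\wt\Sigma_S\). As \(\nabla\wt D''\ne0\) on
\(\wt\Gamma\), the set \(\wt\Sigma_S\) coincides with \(\wt\Gamma\) near
\(\wt\Gamma\). An orbit starting in \(\wt\Sigma_S\cap V\) stays in
\(\wt\Sigma_S\) and tends to \(\wt\Gamma\), so it is \(\wt\Gamma\).
\end{proof}

% =================================================================
\section{Aubry--Mather structures of a flow}\label{sec:AM}
% =================================================================

Let \(Y\) be a \(C^1\) vector field on an open subset \(U\) of a compact smooth
manifold \(M\). Fix a nonempty compact invariant set \(K\subset U\) and a cost
\(\ell\in C(K)\). Multiplying \(Y\) by a cutoff equal to \(1\) near \(K\)
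changes none of the objects below, so we assume that \(Y\) generates a \(C^1\)
flow \(\Phi\) on \(M\). Let \(\cM_Y(K)\) be the set of invariant Borel
probability measures on \(K\).

\subsection{Coboundaries, critical value and Aubry set}

\begin{definition}[{\cite[Definition~3.5]{BM}}]\label{def:AM}
The \emph{critical value} is
\(c=c(K,Y,\ell)=\inf_{\mu\in\cM_Y(K)}\int\ell\dd\mu\). The measures attaining it
are the \emph{Mather measures}, and the \emph{Mather set} \(\Mat\) is the
smallest closed set carrying all of them. For \(\chi\in C^1(M)\) put
\[
g_\chi=\ell-c-d\chi(Y)\in C(K),\qquad \cZ(\chi)=\{v\in K:\ g_\chi(v)=0\}.
\]
The set \(\cS\) of \emph{critical subsolutions} consists of the \(\chi\) with
\(g_\chi\ge0\). Such a \(\chi\) is \emph{strict} off its \emph{contact set}
\(\cZ(\chi)\). If \(\cS\neq\emptyset\), the \emph{Aubry set} \(\Aub\) consists
of the \(v\in K\) such that
\begin{equation}\label{eq:calibrated}
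\chi(\Phi_tv)-\chi(v)=\int_0^t\bigl(\ell(\Phi_sv)-c\bigr)\dd s
\qquad\text{for all }t\in\R,\ \chi\in\cS .
\end{equation}
\end{definition}

Differentiating in \(t\) shows that \eqref{eq:calibrated} holds exactly when
every \(g_\chi\), \(\chi\in\cS\), vanishes on the orbit of \(v\). We write
\(\cB=\{d\psi(Y)|_K:\ \psi\in C^1(M)\}\) for the vector space of
\emph{coboundaries}, and \(h_T=\frac1T\int_0^Th\circ\Phi_t\dd t\) for the
average of a function \(h\) over a time \(T>0\).

\begin{lemma}\label{lem:cob}
For \(\varphi\in C^1(M)\), \(t\in\R\) and \(T>0\), the functions
\(\varphi\circ\Phi_t-\varphi\) and \(\varphi_T-\varphi\) restrict to
coboundaries. A probability measure on \(K\) is invariant if and only if it
annihilates \(\cB\).
\end{lemma}

\begin{proof}
The function \(\psi^t=\int_0^t\varphi\circ\Phi_s\dd s\) is \(C^1\), and
\(\psi^t\circ\Phi_r=\int_r^{r+t}\varphi\circ\Phi_s\dd s\). Differentiating at
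\(r=0\) gives
\begin{equation}\label{eq:key}
d\psi^t(Y)=\varphi\circ\Phi_t-\varphi .
\end{equation}
Hence the \(C^1\) function \(\frac1T\int_0^T\psi^t\dd t\) has derivative
\(\varphi_T-\varphi\) along \(Y\). A measure annihilating \(\cB\) is invariant
by \eqref{eq:key}, as \(C^1\) functions are dense in \(C(K)\). For the converse,
differentiate the constant function \(t\mapsto\int\psi\circ\Phi_t\dd\mu\) at
\(0\).
\end{proof}

\begin{theorem}[Duality]\label{thm:duality}
Mather measures exist, and
\[
c=\sup_{\chi\in C^1(M)}\min_K\bigl(\ell-d\chi(Y)\bigr)
=\sup_{T>0}\min_K\ell_T=\lim_{T\to\infty}\min_K\ell_T .
\]
\end{theorem}

\begin{proof}
Call the first supremum \(c_*\), and let \(m_T=\min_K\ell_T\). Given
\(\varepsilon>0\), take \(\varphi\in C^1(M)\) with
\(|\ell-\varphi|\le\varepsilon\) on \(K\). Then \(\varphi-\varphi_T\) is a
coboundary and \(\ell-(\varphi-\varphi_T)\ge\ell_T-2\varepsilon\), so
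\(m_T\le c_*\). Invariant measures annihilate \(\cB\), so \(c_*\le c\).

Let \(\mu_T\) be the normalized time measure on an orbit segment of duration
\(T\) realizing \(m_T\). Then \(\int\ell\dd\mu_T=m_T\), while each coboundary
has integral \(O(1/T)\). Choose \(T_n\to\infty\) such that \(m_{T_n}\) tends to
\(\liminf m_T\) and \(\mu_{T_n}\) has a weak-\(*\) limit \(\mu\). By
Lemma~\ref{lem:cob}, \(\mu\) is invariant. Thus
\[
\sup_{T>0}m_T\le c_*\le c\le\int\ell\dd\mu=\liminf_{T\to\infty}m_T ,
\]
and all these numbers are equal.
\end{proof}

\begin{theorem}[Structure]\label{thm:structure}
Suppose that \(\cS\neq\emptyset\).
\begin{enumerate}
\item \(\Aub=\bigcap_{\chi\in\cS}\cZ(\chi)\), and this set is compact and
invariant.
\item \(\Aub=\cZ(\chi_*)\) for some \(\chi_*\in\cS\).
\item The Mather measures are the \(\mu\in\cM_Y(K)\) with
\(\supp\mu\subset\Aub\). In particular \(\emptyset\neq\Mat\subset\Aub\).
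\end{enumerate}
\end{theorem}

\begin{proof}
(i) The intersection \(N\) of the contact sets is compact, and \(\Aub\) is the
union of the orbits contained in \(N\). It suffices to prove that \(N\) is
invariant. Let \(v\in K\) and \(t\in\R\) satisfy \(\Phi_tv\notin N\), so that
\(g_\chi(\Phi_tv)>0\) for some \(\chi\in\cS\). Take a bump
\(\varphi\in C^1(M)\) with \(0\le\varphi\le g_\chi\) on \(K\) and
\(\varphi(\Phi_tv)>0\). By \eqref{eq:key},
\[
g_{\chi-\psi^t}=(g_\chi-\varphi)+\varphi\circ\Phi_t .
\]
Both terms are nonnegative on \(K\), and the second is positive at \(v\). So
\(\chi-\psi^t\in\cS\) and \(v\notin N\).

(ii) The relatively open sets \(\{g_\chi>0\}\), \(\chi\in\cS\), have union
\(K\setminus N\). Since \(K\) is second countable, a sequence \((\chi_n)\) in
\(\cS\) gives the same union. Let \(\chi_*=\sum a_n\chi_n\), with weights
\(a_n>0\) of sum \(1\) for which the series converges in \(C^1(M)\). Then
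\(g_{\chi_*}=\sum a_ng_{\chi_n}\) is nonnegative and vanishes exactly on \(N\).

(iii) For invariant \(\mu\) we have \(\int\ell\dd\mu-c=\int g_{\chi_*}\dd\mu\),
and the right side is zero if and only if \(\supp\mu\subset\cZ(\chi_*)\).
\end{proof}

\begin{remark}
The Lax--Oleinik transform \(\chi\circ\Phi_t-\int_0^t(\ell-c)\circ\Phi_s\dd s\)
would translate all of \(g_\chi\), but it need not be \(C^1\) when \(\ell\) is
only continuous. Translating a \(C^1\) minorant avoids this obstacle. The orbit
may be periodic, and the supports of \(\varphi\) and \(\varphi\circ\Phi_t\) may
overlap.
\end{remark}

\subsection{Time changes}

\begin{proposition}[Covariance]\label{prop:clock}
Let \(f\in C^1(U)\) be positive, and put \(c'=c(K,fY,\ell)\).
\begin{enumerate}
\item The map \(\mu\mapsto\nu=f^{-1}\mu/\int f^{-1}\dd\mu\) sends \(\cM_Y(K)\)
bijectively onto \(\cM_{fY}(K)\), and \(a=c'\) is the only solution of
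\(c(K,Y,(\ell-a)/f)=0\).
\item This map matches the Mather measures of \((K,Y,(\ell-c')/f)\) with those
of \((K,fY,\ell)\). The two problems share their Mather set, critical
subsolutions, contact sets and, when it is defined, Aubry set.
\item Replacing \(Y\) by \(-Y\) replaces \(\cS\) by \(-\cS\). It preserves
\(c\), the Mather measures and, when it is defined, the Aubry set.
\end{enumerate}
\end{proposition}

\begin{proof}
On \(K\) the function \(f\) lies between positive constants, so \(fY\) has the
same orbits there as \(Y\). Its space of coboundaries is \(f\cB\), and
Lemma~\ref{lem:cob} gives the bijection, which preserves supports. The integrals
\(\int(\ell-a)\dd\nu\) and \(\int(\ell-a)f^{-1}\dd\mu\) are negative, zero or
positive together. The same is then true of their minima, which are attained.
This proves (i) and, for \(a=c'\), matches the minimizers. The rest of (ii)
follows from Theorem~\ref{thm:structure}(i) and
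\[
\ell-c'-d\chi(fY)=f\,\bigl((\ell-c')/f-d\chi(Y)\bigr).
\]
For (iii), note that \(\cB\) is unchanged and \(d(-\chi)(-Y)=d\chi(Y)\).
\end{proof}

% =================================================================
\section{Applications to the abnormal locus}\label{sec:abnormal}
% =================================================================

\subsection{Selection and transverse stability}

\begin{theorem}[Selection]\label{thm:selection}
Let \(K\) be the union of distinct orbits \(O_1,\dots,O_m\) of \(Y\), each
periodic or an equilibrium. Let \(\mu_i\) be the normalized time measure on
\(O_i\), and \(\ov\ell_i=\int\ell\dd\mu_i\). Choose a trajectory \(\gamma_i\) in
each \(O_i\). The \emph{corrector}
\begin{equation}\label{eq:corrector}
\chi(\gamma_i(t))=\int_0^t\bigl(\ell(\gamma_i(s))-\ov\ell_i\bigr)\dd s
\end{equation}
extends to a critical subsolution, and
\[
c=\min_i\ov\ell_i,\qquad \Aub=\Mat=\bigcup_{\ov\ell_i=c}O_i .
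\]
The Mather measures form the convex hull of the \(\mu_i\) with \(\ov\ell_i=c\).
On each of these orbits, any critical subsolution differs from \(\chi\) by a
constant.
\end{theorem}

\begin{proof}
The integral in \eqref{eq:corrector} vanishes over a period, and is identically
zero at an equilibrium. It thus defines a \(C^1\) function on each of the
disjoint compact \(C^1\) submanifolds \(O_i\). Charts and a partition of unity
extend these functions to one \(\chi\in C^1(M)\). On \(O_i\) we have
\(\ell-d\chi(Y)=\ov\ell_i\), so
\[
\int\ell\dd\mu=\sum_i\mu(O_i)\,\ov\ell_i\qquad\text{for all }\mu\in\cM_Y(K).
\]
As this holds for every continuous \(\ell\), we get
\(\mu=\sum_i\mu(O_i)\mu_i\). Each \(\mu_i\) is invariant with support \(O_i\),
which gives \(c\), the Mather measures and \(\Mat\). Finally
\(g_\chi=\ov\ell_i-c\ge0\) on \(O_i\), so \(\chi\in\cS\) and
\(\Mat\subset\Aub\subset\cZ(\chi)=\Mat\). The last assertion is
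\eqref{eq:calibrated}.
\end{proof}

In particular, for a single periodic orbit \(\Gamma\) the critical value is the
mean of \(\ell\), we have \(\Aub=\Mat=\Gamma\), and every critical subsolution
solves \(d\chi(Y)=\ell-c\) on \(\Gamma\). Integration over a period shows that
no other constant can replace \(c\) in this equation.

\begin{proposition}[Transverse stability]\label{prop:transverse}
Let \(K\subset\Sigma_S\) be a nonempty compact invariant set of \(Y=Y_s\).
Suppose that
\[
\lambda^+(K):=\max_{\mu\in\cM_{Y_s}(K)}\int k\dd\mu=-c(K,Y_s,-k)
\]
is negative. Then there are \(a,T>0\) and a neighbourhood \(V\) of \(K\) in
\(\Sph^2\) such that \(|D''(\Phi_{nT}v)|\le e^{-naT}|D''(v)|\) whenever
\(v,\Phi_Tv,\dots,\Phi_{(n-1)T}v\) lie in \(V\).
\end{proposition}

\begin{proof}
Theorem~\ref{thm:duality}, applied to \(-k\), gives \(T\) with \(k_T<0\) on
\(K\). By continuity, \(k_T\le-a<0\) on a neighbourhood \(V\) of \(K\). Now
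apply \eqref{eq:cocycle} \(n\) times.
\end{proof}

For a finite union of periodic orbits and equilibria,
Theorem~\ref{thm:selection} shows that \(\lambda^+(K)\) is the largest mean of
\(k\) over these orbits. At an equilibrium \(e\in\Sigma_S\) with
\(\nabla D''(e)\neq0\), this mean \(k(e)\) is the transverse eigenvalue of
\(Y_s\), as one sees by differentiating \(dD''(Y_s)=kD''\) at \(e\).

\subsection{Heteroclinic cycles}

\begin{proposition}\label{prop:cycle}
In the setting of Section~\ref{sec:AM}, let \(\eta_j\),
\(j\in\mathbb Z/m\mathbb Z\), be nonconstant trajectories in \(K\), where
\(\eta_j\) goes from an equilibrium \(e_j\) to \(e_{j+1}\). Let \(\mathcal C\)
be the union of these orbits and equilibria. Suppose that \(\ell(e_j)=c\) and
that \(I_j=\int_{-\infty}^{\infty}(\ell(\eta_j(s))-c)\dd s\) converges, for all
\(j\). If \(\cS\neq\emptyset\), then \(\sum_jI_j\ge0\). If moreover
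\(\sum_jI_j=0\), then \(\mathcal C\subset\Aub\); and if in addition
\(K=\mathcal C\), then \(\Mat=\{e_1,\dots,e_m\}\subsetneq\Aub=\mathcal C\).
\end{proposition}

\begin{proof}
For \(\chi\in\cS\), the integral of \(g_\chi\) along \(\eta_j\) is
\(I_j-\chi(e_{j+1})+\chi(e_j)\). Summing over \(j\),
\[
\sum_jI_j=\sum_j\int_\R g_\chi(\eta_j(s))\dd s\ge0 .
\]
If the sum is zero, every \(g_\chi\) vanishes on the \(\eta_j\) and on their
limit points, so \(\mathcal C\subset\Aub\). No point of an \(\eta_j\) is
recurrent. By Poincar\'e's recurrence theorem, the invariant measures on
\(\mathcal C\) are therefore carried by the \(e_j\), and each \(\delta_{e_j}\)
is minimizing.
\end{proof}

\subsection{Radial motion and admissibility}

\begin{proposition}\label{prop:radial}
Let \(\Gamma\) be a regular periodic abnormal component, of minimal period
\(T^\tau_\Gamma\) for \(\widehat X_s\). Let \(\ov\rho_\Gamma\) be the critical
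value of \((\Gamma,\widehat X_s,\rho)\), that is, the \(\tau\)-mean of \(\rho\),
and let \(\chi\) be any critical subsolution. Write a trajectory of \(X_s\) as
\(v=rw\), with \(r=|v|\), and suppose that \(r(0)=r_0>0\) and
\(w(0)\in\Gamma\). Then \(w\) follows \(\widehat X_s\) in the time
\(d\tau=r^2\dd t\), and
\begin{equation}\label{eq:radius}
\log r(\tau)=\log r_0+\ov\rho_\Gamma\,\tau+\chi(w(\tau))-\chi(w(0))
\qquad(\tau\in\R).
\end{equation}
\begin{enumerate}
\item If \(\ov\rho_\Gamma>0\), then \(v\) blows up at the finite time
\(\int_0^\infty r^{-2}\dd\tau\).
\item If \(\ov\rho_\Gamma<0\), then \(v\) exists for all \(t\ge0\) and tends to
\(0\).
\item If \(\ov\rho_\Gamma=0\), then \(v\) has period
\(\int_0^{T^\tau_\Gamma}r^{-2}\dd\tau\).
\item If \(\ov\rho_\Gamma\le0\) and
\(r_0^3\,e^{3\osc_\Gamma\chi}\max_\Gamma|u_s|\le1\), where
\(\osc_\Gamma\chi=\max_\Gamma\chi-\min_\Gamma\chi\), then \(|u_s(v(t))|\le1\)
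for all \(t\ge0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Since \(X_s\) is homogeneous of degree three, \(\dot v=X_s(v)\) is equivalent to
\[
\frac{dw}{d\tau}=\widehat X_s(w),\qquad
\frac{d\log r}{d\tau}=\rho(w),\qquad
\frac{dt}{d\tau}=r^{-2}.
\]
For \(w(0)\in\Gamma\) this system is solvable for all \(\tau\in\R\).
Theorem~\ref{thm:selection} gives \(\rho=\ov\rho_\Gamma+d\chi(\widehat X_s)\) on
\(\Gamma\), and \eqref{eq:radius} follows. Thus \(r\) lies between two positive
multiples of \(e^{\ov\rho_\Gamma\tau}\), and \(\int_0^\infty r^{-2}\dd\tau\) is
finite exactly when \(\ov\rho_\Gamma>0\). This proves (i) and (ii). In case
(iii), both \(r\) and \(w\) are \(T^\tau_\Gamma\)-periodic in \(\tau\). In case
(iv), \(r\le r_0e^{\osc_\Gamma\chi}\) for \(\tau\ge0\), and
\(u_s(v)=r^3u_s(w)\).
\end{proof}

The proofs of Theorems~A--D are now complete.

% =================================================================
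\section{The multiplier and the radial exponent}\label{sec:complement}
% =================================================================

In \cite{BM} the numbers \(\lambda_\Gamma\) and \(\ov\rho_\Gamma\) are computed
independently. Changing one column in the proof of Theorem~\ref{thm:darboux}
shows that they are related.

\begin{proposition}\label{prop:identity}
Every regular periodic abnormal component \(\Gamma\) satisfies
\[
\lambda_\Gamma=-2\int_\Gamma\kappa\dd\sigma
=-2\sgn(D|_\Gamma)\,\ov\rho_\Gamma\,T^\tau_\Gamma .
\]
Its multiplier for \(\widehat X_s\) is therefore
\(\exp(-2\ov\rho_\Gamma T^\tau_\Gamma)\). This exceeds \(1\) exactly when the
abnormal trajectories over \(\Gamma\) tend to the origin.
\end{proposition}

\begin{proof}
Consider the cubic form \(E=\det(b,A,v)\). Since \(Jv=3H\), the derivative of
\(v\) along \(Z_s\) is \(D\,Jv-2D\,H-D'\,b\). Together with \eqref{eq:columns}
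this gives
\[
\cL_{Z_s}E=\cK E-2DD'',\qquad\text{hence}\qquad
\cL_{Y_s}E=(\cK-3\kappa)E\quad\text{on }\Sigma_S .
\]
So \(E\) vanishes either everywhere or nowhere on \(\Gamma\).

Suppose that it vanishes everywhere, and parametrize \(\Gamma\) by a trajectory
\(\gamma\) of \(Y_s\). As \(D\neq0\), the vectors \(b\) and \(A\) span a plane.
As \(E=D''=0\), this plane contains \(\gamma\) and \(H\), hence also
\(\gamma'\). Then \(b\times\gamma\) is parallel to its derivative, so it has a
constant direction on any interval where it is nonzero. An arc of \(\Gamma\)
thus lies on a great circle, and by analyticity \(\Gamma\) is that circle. The
odd function \(D\) must then vanish on \(\Gamma\), a contradiction.

Therefore \(\cK-3\kappa\) is the derivative of \(\log|E|\) along \(\Gamma\), and
has integral zero. Since \(k=(\cK-3\kappa)-2\kappa\), the first equality
follows. The second comes from \(\kappa=D\rho\) and \(d\tau=D\dd\sigma\). The
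last assertions follow from Theorem~\ref{thm:multiplier}(i) and
Proposition~\ref{prop:radial}.
\end{proof}

\begin{remark}
The form \(E\) is \(\pair{p}{v}\) for the covector \(p=b\times A\). This is the
momentum associated with dilations in Noether's theorem; see \cite{Torres} for
that principle in optimal control. For the numerical example of
\cite[Section~5]{BM}, where \(D>0\) on \(\Gamma\), the reported values
\(\ov\rho_\Gamma=-7.2146\cdot10^{-3}\) and \(T^\tau_\Gamma=8.598417\) give
\(-2\ov\rho_\Gamma T^\tau_\Gamma\approx0.12407\). This agrees with the reported
\(\lambda_\Gamma=0.12406809\).
\end{remark}

\end{document}
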